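# Universality of Random and Expander Graphs for Fitting Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical lasso and thresholding both select a sparse graph from an $n\times n$ correlation matrix. This paper asks how much that matrix restricts the graph in the first place. We prove that a random graph whose average degree is at least a constant times $\ell\log^2\ell$, where $\ell=\varepsilon^{-2}\log n$, is universal with high probability: every correlation matrix is within $\varepsilon$, entry by entry, of a Gaussian model on this one graph. The same holds for every regular graph whose nontrivial normalized eigenvalues are at most a small constant times $1/\ell$ in magnitude. These statements place no bound on the conditioning of the model.

Both follow from exact results. A positive semidefinite matrix of rank $r$ in general position is the only positive semidefinite completion of its entries on the diagonal and the edges, provided that the graph is regular with nontrivial normalized eigenvalues at most $1/(4r)$ in magnitude. With high probability, this also holds for all such matrices on a random graph of average degree at least a constant times $r\log^2(2r)+\log n$. No incoherence is assumed, and the eigenvalue condition is optimal up to a constant factor.

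When the inverse correlation matrix must have bounded norm, we show that the least degree of a universal graph is of order $\log n$, for fixed small $\varepsilon$ and a fixed, sufficiently large bound. Finally, graphical lasso at a suitable penalty and thresholding can agree on any prescribed bounded-degree graph while the true graph is any sufficiently accurate universal graph.

**Keywords:** Graphical Lasso, Thresholding, Graphical Models, Expander Graphs, Matrix Completion

## 1. Introduction

Sparse graphical models are widely used to summarize the dependence among many variables. Consider a Gaussian vector with an invertible correlation matrix $\Sigma_*$. Its conditional independence graph is $\mathcal G(\Sigma_*^{-1})$, the graph of the nonzero off-diagonal entries of $\Sigma_*^{-1}$. Given an estimate $\Sigma$ of $\Sigma_*$, there are two common ways to choose a graph. *Thresholding* keeps the $k$ pairs with the largest values of $|\Sigma_{ij}|$. *Graphical lasso* (Friedman et al., 2008) reports the graph of the solution of

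$$\underset{S\succ0}{\text{minimize}}\quad-\log\det S+\operatorname{trace}(\Sigma S)+\lambda\|S\|_1. \tag{1}$$

At a common level $\lambda$, the two graphs have the same connected components (Mazumder and Hastie, 2012). Sojoudi (2016) found conditions under which the two methods return the same graph, and observed close agreement on brain and circuit data. Fattahi and Sojoudi (2019) and Zhang et al. (2018) developed this equivalence into explicit formulas and fast algorithms.

The equivalence suggests that a sparse graph is already visible in the approximate values of the correlations. This paper tests that idea by asking which graphs are *excluded* when every correlation is known to accuracy $\varepsilon$. We fix a graph $G$ before seeing any data and study the restricted graphical lasso (Zhang et al., 2018):

$$\underset{S\succ0}{\text{minimize}}\quad-\log\det S+\operatorname{trace}(\Sigma S)+\lambda\|S\|_1\qquad\text{subject to}\quad\mathcal G(S)\subseteq G. \tag{2}$$

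This problem uses $\Sigma$ only on the diagonal and on the edges of $G$. Our results are as follows.

- *Exact fit.* Suppose that $\Sigma$ has rank $r$ and is in general position. As $\lambda\to0$, the inverse of the solution of (2) converges to all of $\Sigma$, including the entries that (2) never uses. This holds on every regular graph with expansion parameter at most $1/(4r)$ (Theorem 6). With high probability, it holds for all such $\Sigma$ at once on a random graph of average degree at least $C(r\log^2(2r)+\log n)$ (Theorem 7).
- *Universality.* Taking $r$ of order $\varepsilon^{-2}\log n$, each of these graphs fits every correlation matrix, of any rank, to accuracy $\varepsilon$ (Theorem 8). Thus, at fixed accuracy and slightly more than logarithmic degree, almost no graph is excluded by any correlation matrix.
- *The optimal degree.* Under a fixed, sufficiently large bound on $\|S\|$, and for fixed $\varepsilon\le1/13$, degree of order $\log n$ is necessary and sufficient for a universal graph to exist (Theorems 9 and 10).
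- *Agreement on a wrong graph.* The true graph and the common output of the two methods can be prescribed separately, if the first is universal at an accuracy determined by the degree of the second (Theorem 11).

These results concern entrywise accuracy. The models in Theorem 8 may be very ill conditioned, and we do not claim that they are indistinguishable by procedures that use finer features of the data.

The exact results belong to matrix completion. The guarantees of Candès and Recht (2009) for random patterns, and of Bhojanapalli and Jain (2014) for expanders, assume incoherence. Heiman et al. (2014) and Foygel and Srebro (2011) avoid that assumption, but bound an average error and do not give exact recovery. Uniqueness among all positive semidefinite completions is the matrix form of universal rigidity (Gortler and Thurston, 2014; Laurent and Varvitsiotis, 2014). It is known for lateration graphs, which are grown from a clique by joining each new vertex to enough earlier ones (Zhu et al., 2010). Combined with random projection, this already yields special universal graphs, such as band graphs. The graphs treated here need not contain even a triangle. High connectivity implies generic global rigidity (Villányi, 2025), but that property only rules out competitors in the same dimension, and connectivity does not suffice for our conclusions (Section 3). Finally, Echave-Sustaeta Rodríguez et al. (2026) sparsify totally positive Gaussian models, with a graph that depends on the input.

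The main step of our argument is to rescale the *difference* of two completions. However small or uneven that difference is, the rescaling turns it into two orthogonal correlation matrices that agree on the edges. Neither an expander nor a random graph admits such a pair.

Section 2 contains the main results, and Section 3 examines their sharpness. Section 4 returns to graphical lasso and thresholding. Section 5 concludes.

### 1.1 Notations and Definitions

**Notations:** Throughout, $n\ge2$ and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants whose values may change. For a matrix $M$, the symbols $\|M\|$, $\|M\|_F$, $\|M\|_1$ and $\|M\|_{\max}$ denote the operator norm, the Frobenius norm, the sum of the absolute entries and the largest absolute entry. The entrywise product is $\circ$, and $J$ is the all-ones matrix. A symmetric matrix has the spectral decomposition $Z=Z_+-Z_-$, where $Z_\pm\succeq0$ and $Z_+Z_-=0$. We write $|Z|=Z_++Z_-$.

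A correlation matrix is a positive semidefinite matrix with unit diagonal. For a graph $G$ on $\{1,\dots,n\}$, let $\mathbb S_G$ be the space of symmetric matrices $S$ with $\mathcal G(S)\subseteq G$. If $G$ is $d$-regular with $d\ge1$ and has adjacency matrix $A$, its expansion parameter is

$$\sigma(G)=\|A/d-J/n\|.$$

The random graph $\mathbb G(n,d/n)$ contains each pair independently with probability $d/n$.

**Definition 1** *A positive semidefinite matrix $\Sigma$ of rank $r$ is in general position if all its $r\times r$ principal submatrices are invertible. A graph $G$ determines $\Sigma$ if no other positive semidefinite matrix, of any rank, agrees with $\Sigma$ on the diagonal and the edges of $G$. For $1\le r\le n$, the graph is $r$-determining if it determines every such matrix of rank $r$ in general position.*

General position requires no quantitative bound. It holds almost surely for the sample correlation matrix of $r+1$ independent observations from any distribution with a density on $\mathbb R^n$.

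**Definition 2** *A graph $G$ is $\varepsilon$-universal if, for every $n\times n$ correlation matrix $\Sigma$, there is $S\succ0$ such that $S^{-1}$ is a correlation matrix and*

$$\mathcal G(S)=G,\qquad\|S^{-1}-\Sigma\|_{\max}\le\varepsilon.$$

*It is $(\varepsilon,K)$-universal if $S$ can always be chosen with $\|S\|\le K$.*

## 2. Main Results

We first relate (2) to unique completion and give two conditions for a graph to be $r$-determining. We then turn to matrices of arbitrary rank.

### 2.1 Optimality Conditions

**Lemma 3** *For $\Sigma\succeq0$ and $\lambda>0$, problem (2) has a unique solution $S_\lambda$. If $G$ determines $\Sigma$, then $S_\lambda^{-1}\to\Sigma$ as $\lambda\to0$.*

**Proof** The objective is strictly convex and is at least $-\log\det S+\lambda\operatorname{trace}S$. Its sublevel sets are therefore compact subsets of the positive definite cone, which gives existence and uniqueness. Perturbing one free entry of $S_\lambda$ in either direction shows that

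$$|(S_\lambda^{-1})_{ij}-\Sigma_{ij}|\le\lambda\qquad\text{if }i=j\text{ or }\{i,j\}\in G.$$

The matrices $S_\lambda^{-1}$ are positive definite with bounded diagonal, so they stay bounded as $\lambda\to0$. Every limit point is positive semidefinite and agrees with $\Sigma$ on the diagonal and the edges. Hence every limit point equals $\Sigma$. ■

### 2.2 First Condition for an Exact Fit

The next lemma is in the spirit of the scaling used by Forster (2002) to bound sign rank. Here the object being scaled is an indefinite matrix, and its positive part may have any rank.

**Lemma 4** *Let $Y$ be a symmetric $m\times m$ matrix with zero diagonal and at most $r$ negative eigenvalues. Suppose that $\mathcal G(Y)$ has a perfect matching. Then there are $m\times m$ correlation matrices $P$ and $Q$ such that*

$$\operatorname{rank}P\le r,\qquad PQ=0,\qquad P_{ij}=Q_{ij}\ \text{ whenever }Y_{ij}=0.$$

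**Proof** For $x\in\mathbb R^m$, define

$$Z(x)_{ij}=e^{x_i+x_j}Y_{ij},\qquad f(x)=\log\operatorname{trace}|Z(x)|-\frac2m\sum_ix_i.$$

Let $\pi(i)$ be the partner of $i$ in the matching. Pairing $Z(x)$ with a signed permutation matrix and applying the inequality of arithmetic and geometric means gives

$$\operatorname{trace}|Z(x)|\ \ge\ \sum_i|Z(x)_{i\pi(i)}|\ \ge\ m\Big(\prod_i|Y_{i\pi(i)}|\Big)^{1/m}\exp\Big(\frac2m\sum_ix_i\Big).$$

Thus $f$ is bounded below.

All the matrices $Z(x)$ have the inertia of $Y$. Near any given $x$, their nonzero eigenvalues therefore stay away from zero. Locally we can write $\operatorname{trace}|Z|=\operatorname{trace}g(Z)$, where $g$ is smooth, $g(0)=0$, and $g(t)=|t|$ outside a small neighborhood of zero. Since $Zg'(Z)=|Z|$ and $\partial Z/\partial x_i=e_ie_i^TZ+Ze_ie_i^T$, the function $f$ is smooth and

$$\frac{\partial f}{\partial x_i}=\frac{2\,|Z|_{ii}}{\operatorname{trace}|Z|}-\frac2m. \tag{3}$$

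For $\eta>0$, the function $f(x)+\eta\sqrt{1+\|x\|^2}$ has a minimizer, and $\|\nabla f\|\le\eta$ there. Let $\eta\to0$, and multiply each corresponding $Z$ by a positive number so that $\operatorname{trace}|Z|=2m$. By (3), every diagonal entry of $|Z|$ tends to $2$. Since $Z$ has zero diagonal, the diagonal entries of both $Z_-$ and $Z_+$ tend to $1$.

Along a subsequence, $Z_-$ and $Z_+$ converge to correlation matrices $P$ and $Q$. The rank bound on $Z_-$, the identity $Z_-Z_+=0$ and the zeros of $Z_+-Z_-$ all pass to the limit. ■

To apply Lemma 4, we show that two distinct completions must differ on a large matching.

**Lemma 5** *Suppose that every nonempty vertex set $D$ with $|D|\le n/2$ contains a vertex with at least $r$ neighbors outside $D$. If $G$ is not $r$-determining, then there are a vertex set $U$ and correlation matrices $P,Q$ indexed by $U$ such that*

$$|U|>n/2,\qquad\operatorname{rank}P\le r,\qquad PQ=0,\qquad P_{ij}=Q_{ij}\ \text{ on the edges of }G\text{ inside }U. \tag{4}$$

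**Proof** Let $\Sigma$ have rank $r$ and be in general position, and let $W\succeq0$ be a different completion. The matrix $Y=W-\Sigma$ is nonzero and vanishes on the diagonal and the edges of $G$. Each of its principal submatrices has at most $r$ negative eigenvalues. Let $U$ be the vertex set of a maximal matching of $\mathcal G(Y)$. By Lemma 4, applied to $Y_{UU}$, it suffices to prove that $|U|>n/2$.

Suppose otherwise. By maximality of the matching, $Y$ vanishes on $U^c\times U^c$. Choose a minimal set $D\subseteq U$ such that $Y$ vanishes on $D^c\times D^c$. It is nonempty because $Y\ne0$. Hence some $i\in D$ has a set $N\subseteq D^c$ of $r$ neighbors in $G$, and $Y_{ij}=0$ for $j\in N$.

Take any $k\in D^c\setminus N$. General position gives a vector $z$, supported on $N\cup\{k\}$, with $z_k=1$ and $\Sigma z=0$. Since $W$ and $\Sigma$ agree on $D^c\times D^c$, we have $z^TWz=0$, and so $Wz=0$. It follows that

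$$0=(Yz)_i=Y_{ik}.$$

Thus row $i$ of $Y$ vanishes on $D^c\cup\{i\}$. The vertex $i$ can be removed from $D$, contradicting minimality. ■

**Theorem 6** *Every regular graph $G$ with $\sigma(G)\le1/(4r)$ is $r$-determining.*

**Proof** Let $d$ be the degree and write $\sigma=\sigma(G)$. For every $M\succeq0$,

$$\left|\frac1d\operatorname{trace}(AM)-\frac1n\sum_{i,j}M_{ij}\right|\le\sigma\operatorname{trace}M. \tag{5}$$

Since $G$ has an edge, $A$ has an eigenvalue at most $-1$. Hence $\sigma\ge1/d$ and $d\ge4r$. Apply (5) to $M=\mathbf 1_D\mathbf 1_D^T$, where $1\le|D|\le n/2$. The average number of neighbors inside $D$ of a vertex of $D$ is at most $d(1/2+\sigma)\le3d/4$. Some vertex of $D$ therefore has at least $d/4\ge r$ neighbors outside $D$, and Lemma 5 applies.

Suppose that $U,P,Q$ satisfy (4), and let $m=|U|$. Extend $P\circ P$ and $P\circ Q$ by zeros to $n\times n$ matrices. Both are positive semidefinite by the Schur product theorem. Both have trace $m$, and they agree on all edges. Their entries sum to

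$$\|P\|_F^2\ge\frac{(\operatorname{trace}P)^2}{r}=\frac{m^2}r\qquad\text{and}\qquad\operatorname{trace}(PQ)=0,$$

respectively. Applying (5) to both and subtracting gives $m^2/(rn)\le2\sigma m$. Since $m>n/2$, this forces $\sigma>1/(4r)$, a contradiction. ■

### 2.3 Second Condition for an Exact Fit

For large sparse graphs, the hypothesis of Theorem 6 requires degree at least of order $r^2$. Random graphs exclude (4) at a degree that is nearly linear in $r$. The proof below is a counting argument of the kind used in max-norm matrix estimation (see Foygel and Srebro, 2011), carried out with the hyperplane rounding of Goemans and Williamson (1995).

**Theorem 7** *There is an absolute constant $C$ such that, if*

$$C\big(r\log^2(2r)+\log n\big)\le d\le n,$$

*then $\mathbb G(n,d/n)$ is $r$-determining with probability at least $1-1/n$.*

**Proof** We list three likely properties of the graph and then show that they exclude (4).

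Let $s$ range over $1,\frac12,\frac14,\dots,s_{\min}$, where $1/(32r)<s_{\min}^2\le1/(8r)$. The number $L$ of these scales is of order $\log(2r)$. Set

$$p_s=\frac1{64rLs^2}<1,\qquad T_s=\left\lceil\frac{8\pi^2}{s^2}\log\frac{32}{p_s}\right\rceil.$$

Uniformly in $s$, we have $p_s\ge1/(64rL)$ and $T_s/p_s=O(r\log^2(2r))$.

Given a vertex set $U$ and sign vectors $a^1,b^1,\dots,a^{T_s},b^{T_s}\in\{\pm1\}^U$, define

$$h_{ij}=\frac1{T_s}\sum_{t=1}^{T_s}\Big(\mathbf 1\{a_i^t\ne a_j^t\}-\mathbf 1\{b_i^t\ne b_j^t\}\Big),\qquad F=\Big\{\{i,j\}\subseteq U:\ |h_{ij}|>\frac s{2\pi}\Big\}. \tag{6}$$

Let $\mathcal F_s$ be the family of all sets $F$ obtained in this way. It does not depend on the graph, and it has at most $2^{n(2T_s+1)}$ members. The three properties are:

- (a) The graph has at most $nd$ edges.
- (b) Every set $D$ with $1\le|D|\le n/2$ has at least $d|D|/4$ edges to its complement.
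- (c) For every scale $s$, every $F\in\mathcal F_s$ with $|F|\ge p_sn^2/2$ contains at least $p_snd/4$ edges.

By Chernoff's inequality, (a) fails with probability at most $e^{-nd/6}$. A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Therefore (b) and (c) fail with probabilities at most

$$\sum_{j\ge1}n^je^{-dj/16}\qquad\text{and}\qquad\sum_s2^{n(2T_s+1)}e^{-p_snd/16},$$

respectively. For large $C$, we have $p_sd/32\ge2T_s+1$ and $p_sd/32\ge2L$ at every scale. The second sum is then at most $Le^{-2Ln}$. Increasing $C$ if necessary, all three properties hold with probability at least $1-1/n$.

Fix a graph with these properties. By (b) and $d\ge4r$, Lemma 5 applies. Suppose that $U,P,Q$ satisfy (4). Since $PQ=0$ and $P-Q$ has zero diagonal,

$$\sum_{i<j}(P_{ij}-Q_{ij})^2=\frac{\|P\|_F^2+\|Q\|_F^2}2\ge\frac{n^2}{8r}.$$

Pairs with $|P_{ij}-Q_{ij}|\le s_{\min}$ contribute at most $n^2/(16r)$, and every difference is at most $2$. Hence, for some scale $s$, at least $p_sn^2$ pairs satisfy

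$$s<|P_{ij}-Q_{ij}|\le2s.$$

Call these pairs *separated*.

Now take the $a^t$ and $b^t$ to be the sign vectors of independent samples from $N(0,P)$ and $N(0,Q)$. Then

$$\mathbb E\,h_{ij}=\frac{\arccos P_{ij}-\arccos Q_{ij}}\pi.$$

This mean is zero on the edges inside $U$, and its magnitude exceeds $s/\pi$ on separated pairs. By Hoeffding's inequality, $h_{ij}$ deviates from its mean by at least $s/(2\pi)$ with probability at most

$$2\exp\big(-T_ss^2/(8\pi^2)\big)\le p_s/16.$$

Consider the resulting set $F$ in (6). By Markov's inequality, it misses more than half of the separated pairs with probability at most $1/8$. By (a) and Markov's inequality, it contains at least $p_snd/4$ edges with probability at most $1/4$. Some outcome therefore has $|F|\ge p_sn^2/2$ and contains fewer than $p_snd/4$ edges. This contradicts (c). ■

The event in Theorem 7 depends only on the graph. The matrix $\Sigma$ may be chosen afterward, with full knowledge of the edges.

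### 2.4 Universality

To pass to matrices of arbitrary rank, we use two elementary facts.

**Sampling.** There is an absolute constant $C_0\ge1$ with the following property. Let $M\succeq0$ have diagonal entries at most $1$, let $0<\delta<1$, and let $r\ge C_0\delta^{-2}\log n$. If $X\in\mathbb R^{n\times r}$ has independent $N(0,M/r)$ columns, then

$$\mathbb P\big(\|XX^T-M\|_{\max}\le\delta\big)\ge3/4. \tag{7}$$

This is the inner-product form of the lemma of Johnson and Lindenstrauss (1984). It follows from Bernstein's inequality and a union bound.

**Normalization.** Let $\Sigma$ be a correlation matrix and $0<\varepsilon\le1/2$. To meet Definition 2 for $\Sigma$, it suffices to find

$$S\in\mathbb S_G,\qquad S\succ0,\qquad\|S^{-1}-\Sigma\|_{\max}<\varepsilon/2. \tag{8}$$

Indeed, an arbitrarily small perturbation makes the graph exactly $G$ and preserves (8). Next, replace $W=S^{-1}$ by its correlation matrix $R$. This leaves the graph unchanged, and

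$$|R_{ij}-W_{ij}|=|R_{ij}|\,\big|1-\sqrt{W_{ii}W_{jj}}\big|\le\varepsilon/2.$$

Together, the two operations increase $\|S\|$ by a factor of at most $2$.

**Theorem 8** *There are absolute constants $c,C>0$ such that the following hold for $0<\varepsilon\le1/2$ and $\ell=\varepsilon^{-2}\log n$.*

*(i) Every regular graph on $n$ vertices with $\sigma(G)\le c/\ell$ is $\varepsilon$-universal.*

*(ii) If $C\ell\log^2\ell\le d\le n$, then $\mathbb G(n,d/n)$ is $\varepsilon$-universal with probability at least $1-1/n$.*

**Proof** Put $\delta=\varepsilon/6$ and $r=\lceil C_0\delta^{-2}\log n\rceil$. For suitable constants, the hypotheses imply those of Theorems 6 and 7, respectively, and in particular $r\le n$. It remains to show that an $r$-determining graph is $\varepsilon$-universal.

Given $\Sigma$, apply (7) to the positive definite matrix $M=(1-\delta)\Sigma+\delta I$. Almost surely, any $r$ rows of $X$ are linearly independent. Hence there is a matrix $XX^T$ of rank $r$, in general position, with $\|XX^T-\Sigma\|_{\max}\le2\delta$. Solve (2) with $XX^T$ as its input. By Lemma 3, $\|S_\lambda^{-1}-\Sigma\|_{\max}<3\delta$ for all sufficiently small $\lambda$. This is (8). ■

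### 2.5 The Optimal Degree under a Norm Bound

The condition $\|S\|\le K$ keeps the fitted model away from singularity. For example, it makes the conditional variance of each variable, given all the others, at least $1/K$. We first construct a universal graph under this condition.

**Theorem 9** *For $0<\varepsilon\le1/2$ and every $n\ge2$, there is an $(\varepsilon,C\varepsilon^{-2})$-universal graph on $n$ vertices with maximum degree at most $C\varepsilon^{-2}\log n$.*

**Proof** Put $\delta=\varepsilon/12$ and $r=\lceil C_0\delta^{-2}\log n\rceil$. If $n<8r$, use the complete graph and $S=((1-\delta)\Sigma+\delta I)^{-1}$ in (8).

Otherwise, divide the vertices into $b\ge2$ blocks of sizes between $4r$ and $8r$. Choose a graph $\Gamma$ on the blocks whose degrees are bounded by an absolute constant and whose Laplacian $L_\Gamma$ has second smallest eigenvalue at least an absolute constant $c_0>0$. Such graphs exist for all $b\ge2$ (see Hoory et al., 2006). In $G$, join two vertices if their blocks are equal or adjacent. The maximum degree is $O(r)$.

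Given $\Sigma$, let

$$X=X_0+\sqrt{\delta/r}\,X_1,$$

where $X_0$ has independent $N(0,(1-\delta)\Sigma/r)$ columns and $X_1$ is an independent standard Gaussian $n\times r$ matrix. By (7), $\|XX^T-\Sigma\|_{\max}\le2\delta$ with probability at least $3/4$.

Let $X_B$ denote the rows in a block $B$. Condition on $X_0$ and project onto a $3r$-dimensional subspace orthogonal to the columns of $(X_0)_B$. This turns $X_B$ into $\sqrt{\delta/r}$ times a standard Gaussian $3r\times r$ matrix. The least singular value of the latter is below $\sqrt{3r}-\sqrt r-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=\sqrt r/5$ and a union bound over the blocks, we can fix $X$ such that

$$\|XX^T-\Sigma\|_{\max}\le2\delta,\qquad X_B^TX_B\succeq\frac\delta4I\quad\text{for every }B. \tag{9}$$

For $x\in\mathbb R^n$, write uniquely $x_B=X_B\theta_B+z_B$, where $\theta_B\in\mathbb R^r$ and $z_B$ is orthogonal to the columns of $X_B$. Define $S$ by

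$$x^TSx=\frac1\delta\sum_B\|z_B\|^2+\frac1{c_0\delta}\sum_{\{B,B'\}\in\Gamma}\|\theta_B-\theta_{B'}\|^2+\frac1b\sum_B\|\theta_B\|^2.$$

Then $S\succ0$ and $S\in\mathbb S_G$. By (9), $\|\theta_B\|^2\le4\|x_B\|^2/\delta$, so $\|S\|=O(\delta^{-2})$.

Under $N(0,S^{-1})$, the $z$ variables are independent of the $\theta$ variables and have covariance at most $\delta I$. The $r$ coordinates of $\theta$ are independent. Across the blocks, each has covariance

$$\Big(\frac{L_\Gamma}{c_0\delta}+\frac Ib\Big)^{-1}=J+E,\qquad0\preceq E\preceq\delta I.$$

For $i\in B$ and $j\in B'$, it follows that

$$(S^{-1})_{ij}=(XX^T)_{ij}(1+E_{BB'})+\operatorname{Cov}(z_i,z_j).$$

Therefore $\|S^{-1}-\Sigma\|_{\max}\le2\delta+2\delta+\delta<\varepsilon/2$, which is (8). ■

The next theorem shows that no graph avoids the factor $\log n$. The encoding method, and the use of sparse averages of orthonormal vectors, follow Larsen and Nelson (2017). The additional ingredient is that a rough description of $S$ locates the low-dimensional subspace on which $S^{-1}$ is large.

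**Theorem 10** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/13$, let $K\ge1$, and let $n$ be sufficiently large in terms of $\varepsilon$. If an $(\varepsilon,K)$-universal graph has $n$ vertices and $k$ edges, then*

$$n+k\ge\frac{c\,n\log n}{\varepsilon^2\log(K/\varepsilon)}.$$

**Proof** We construct many correlation matrices, assign each a short code, and count the codes.

*The family.* Set $q=\lfloor(13\varepsilon)^{-2}\rfloor$, $g=\lfloor n/(2q)\rfloor$ and $h=qg$. Then $q\ge1/(338\varepsilon^2)$. Let $B$ be any $q\times q$ array of $g\times g$ permutation matrices, so that each row and column of $B$ contains $q$ ones. For large $n$, we have $h\ge n/3$ and $g/e\ge\sqrt n$. The number of choices of $B$ is then

$$(g!)^{q^2}\ge(g/e)^{qh}\ge n^{qn/6}. \tag{10}$$

With $\xi\sim N(0,I_h)$, let $\Sigma_B$ be the correlation matrix of $(\xi,B\xi/\sqrt q)$ together with $n-2h$ further independent variables. It contains $B/\sqrt q$ as a block, and $1/\sqrt q\ge13\varepsilon$.

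*The code.* For a small absolute constant $c_1\in(0,1)$, to be fixed below, put

$$r=\lceil C_0\varepsilon^{-2}\log n\rceil,\qquad\rho=\frac\varepsilon7,\qquad\tau=\frac{c_1}{\log(4/\rho)},\qquad\mu=\frac{\tau\rho^2}4,\qquad\eta=\mu^2\varepsilon.$$

Consider the set of $S\in\mathbb S_G$ with $0\prec S\preceq KI$ and $\operatorname{trace}S^{-1}=n$. Since $\dim\mathbb S_G=n+k$, the volume bound gives an $\eta$-net of this set in operator norm, contained in the set, with at most $(3K/\eta)^{n+k}$ points.

For each net point $S'$, let $\Pi$ project onto its eigenvectors with eigenvalue at most $\tau$. The trace condition implies $\operatorname{rank}\Pi\le\tau n$. Fix a $\rho\sqrt n$-net, in Frobenius norm, of

$$\{X\in\mathbb R^{n\times r}:\ \Pi X=X,\ \|X\|_F\le\sqrt{2n}\}.$$

It can be chosen with at most $(4/\rho)^{\tau nr}$ points.

Let $S$ fit $\Sigma_B$ as in Definition 2, and choose a net point $S'$ with $\|S-S'\|\le\eta$. Write

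$$S^{-1}=(S+\mu I)^{-1}+M.$$

Then $0\preceq M\preceq S^{-1}$ and $SM=\mu(S+\mu I)^{-1}$. Consequently,

$$\tau\operatorname{trace}((I-\Pi)M)\le\operatorname{trace}(S'M)\le\mu n+\eta n\le2\mu n.$$

By (7) and Markov's inequality, some $X\in\mathbb R^{n\times r}$ satisfies

$$\|XX^T-M\|_{\max}\le\varepsilon,\qquad\|(I-\Pi)X\|_F^2\le4\mu n/\tau=\rho^2n.$$

Its rows have norm at most $\sqrt2$. Hence a point $X'$ of the second net satisfies $\|X-X'\|_F\le2\rho\sqrt n$. Let $D$ be the set of rows of $X-X'$ with norm greater than $\varepsilon$. Then $|D|\le4n/49\le n/12$. The code of $B$ is $(S',X',D)$.

*The count.* The resolvent identity gives $\|(S+\mu I)^{-1}-(S'+\mu I)^{-1}\|\le\eta/\mu^2=\varepsilon$. For $i,j\notin D$, the $(i,j)$ entries of $XX^T$ and $X'X'^T$ differ by at most $2\sqrt2\,\varepsilon+\varepsilon^2\le3\varepsilon$. Adding the sampling error and the fitting error yields

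$$\Big|\big((S'+\mu I)^{-1}+X'X'^T-\Sigma_B\big)_{ij}\Big|\le6\varepsilon\qquad(i,j\notin D).$$

The code therefore determines $B$ outside the rows and columns that correspond to $D$. Each of those has at most $n^q$ possible supports, so at most $n^{qn/12}$ matrices share a code. Comparing with (10),

$$\frac{qn\log n}{12}\le(n+k)\log\frac{3K}\eta+c_1nr+n\log2.$$

Since $r=O(q\log n)$, we can fix $c_1$ so that the second term on the right is at most $qn\log n/48$. The third term obeys the same bound for large $n$. Finally, $\log(3K/\eta)=O(\log(K/\varepsilon))$, and the theorem follows. ■

For fixed $\varepsilon\le1/13$ and fixed $K\ge C\varepsilon^{-2}$, Theorems 9 and 10 show that the least average degree and the least maximum degree of an $(\varepsilon,K)$-universal graph are both $\Theta(\log n)$.

## 3. Examples

**Example 1 (sharpness of the exact results):** A graph with $n>r$ vertices and a proper $r$-coloring is not $r$-determining. To see this, assign to each vertex the basis vector of $\mathbb R^r$ indexed by its color. Perturb these vectors slightly into general position, and let $\Sigma$ be their Gram matrix. Replacing the entries of $\Sigma$ on the nonedges by zero gives a matrix close to $I$. This is a positive definite completion, so it differs from $\Sigma$. The same obstruction underlies the chromatic bound of Gross and Sullivant (2018) on weak maximum likelihood thresholds.

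For $r\ge2$, the complete $r$-partite graph with equal parts of size at least two has $\sigma(G)=1/(r-1)$. Hence the hypothesis of Theorem 6 is optimal up to a constant factor. Moreover, when $d\to\infty$ and $d=o(n)$, the chromatic number of $\mathbb G(n,d/n)$ is $O(d/\log d)$ with high probability (Łuczak, 1991). Thus the term $r\log^2(2r)$ in Theorem 7 is optimal up to one logarithmic factor.

**Example 2 (graphs without short cycles):** For every prime $p\equiv1\pmod4$, Lubotzky et al. (1988) construct $(p+1)$-regular graphs with $\sigma(G)\le2\sqrt p/(p+1)$ and arbitrarily large girth. If $p\ge64r^2$, these graphs are $r$-determining, although their degree is fixed and they are locally trees.

On such a graph, the Gaussian maximum likelihood estimate with known mean does not exist for *any* data set of $r$ observations. Indeed, existence is equivalent to having a positive definite completion (see Gross and Sullivant, 2018). This is an open condition on the data, and it fails on the dense set of data in general position.

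**Example 3 (many edges are not enough):** No bipartite graph is $\varepsilon$-universal when $(1-2\varepsilon)n>2$. This includes the balanced complete bipartite graph, which has about $n^2/4$ edges and connectivity about $n/2$.

Let $V_1,V_2$ be the two nonempty sides. Take $\Sigma_{ij}=1$ within each side and $\Sigma_{ij}=0$ across the sides. Suppose that $S$ fits $\Sigma$ as in Definition 2, and put $a_t=\sum_{i\in V_t}S_{ii}$. Fix $v\in V_1$ and let $u=S^{-1}e_v$. The terms from the edges cancel in the identity

$$1=\sum_{i\in V_1}u_i(Su)_i-\sum_{i\in V_2}u_i(Su)_i=\sum_{i\in V_1}S_{ii}u_i^2-\sum_{i\in V_2}S_{ii}u_i^2.$$

Hence $(1-\varepsilon)^2a_1-\varepsilon^2a_2\le1$. Exchanging the sides and adding gives $(1-2\varepsilon)\operatorname{trace}S\le2$. But $\operatorname{trace}S\ge n$, because $S^{-1}$ has unit diagonal.

## 4. Case Study on Graphical Lasso and Thresholding

We now show that the two methods can agree, stably under perturbation of the input, on a graph that is unrelated to the true one.

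**Theorem 11** *Let $H$ be any graph on $\{1,\dots,n\}$ with $k\ge1$ edges and maximum degree at most $\Delta$. Set*

$$\lambda=\frac1{20(\Delta+1)},\qquad\varepsilon=\frac\lambda8,$$

*and let $G$ be any $\varepsilon$-universal graph on the same vertices. Then there is a correlation matrix $\Sigma_*\succ0$ with $\mathcal G(\Sigma_*^{-1})=G$ and the following property. For every correlation matrix $\Sigma$ with $\|\Sigma-\Sigma_*\|_{\max}\le\varepsilon$, graphical lasso at $\lambda$ and thresholding to $k$ edges both return $H$.*

**Proof** Let $A_H$ be the adjacency matrix of $H$. Then $I+2\lambda A_H$ is a correlation matrix. Let $\Sigma_*$ be an approximation to it supplied by Definition 2. The off-diagonal entries of $\Sigma$ lie in $[7\lambda/4,9\lambda/4]$ on $H$ and in $[-\lambda/4,\lambda/4]$ elsewhere. Thus thresholding returns $H$.

Define $M\in\mathbb S_H$ by $M_{ii}=0$ and $M_{ij}=(\Sigma_{ij}-\lambda)/(1+\lambda)$ on the edges of $H$. These edge entries lie in $[\lambda/2,5\lambda/4]$. If $E\in\mathbb S_H$ and $\|E\|_{\max}\le2\lambda$, then every absolute row sum of $E$ is at most $1/10$. Hence

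$$R(E):=\sum_{j\ge2}E^j\qquad\text{satisfies}\qquad\|R(E)\|_{\max}\le2\lambda/9.$$

Let $R_H(E)$ retain only the diagonal of $R(E)$ and its entries on $H$. The continuous map $E\mapsto M-R_H(E)$ sends the cube $\{E\in\mathbb S_H:\|E\|_{\max}\le2\lambda\}$ into itself. By Brouwer's theorem, it has a fixed point $E$. Set

$$S=\frac{I-E}{1+\lambda}\succ0,\qquad W=S^{-1}=(1+\lambda)\big(I+E+R(E)\big).$$

Then $W_{ii}=1+\lambda$. On the edges of $H$, we have $E_{ij}\ge\lambda/2-2\lambda/9>0$, so $S_{ij}<0$, and $W_{ij}=\Sigma_{ij}-\lambda$. On all other pairs, $S_{ij}=0$ and $|W_{ij}|\le\lambda/4$, so $|W_{ij}-\Sigma_{ij}|<\lambda$. These are the optimality conditions for (1) (Sojoudi, 2016, Lemma 3). Therefore graphical lasso returns $H$. ■

In this construction, $W_{ij}\ge3\lambda/4$ and $S_{ij}<0$ on the selected edges, while $|W_{ij}|\le\lambda/4$ on the other pairs. The solution thus passes the equivalence test of Sojoudi (2016, Theorem 6). The hypothesis on $\Sigma$ holds with high probability for a sample correlation matrix computed from at least $C\Delta^2\log n$ observations.

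For fixed $\Delta$ and large $n$, a single random graph $G$ of average degree $O(\log n\,(\log\log n)^2)$ serves, with high probability, for all graphs $H$. In particular, $H$ may be chosen to share no edge with $G$, so that every reported edge is false. If $G$ is instead the graph of Theorem 9, the true model also satisfies $\|\Sigma_*^{-1}\|=O(\Delta^2)$. The theorem concerns the stated $\lambda$ and $k$, and makes no claim about smaller penalties.

## 5. Conclusions

This paper studied which sparse graphs are compatible with a given correlation matrix. For matrices of rank $r$ in general position, every regular graph with $\sigma(G)\le1/(4r)$ gives an exact fit in the limit of the restricted graphical lasso. So does almost every graph of average degree at least $C(r\log^2(2r)+\log n)$. As a consequence, a random graph of slightly more than logarithmic degree fits all correlation matrices to any fixed accuracy. Under a fixed, sufficiently large bound on the inverse correlation matrix, the optimal degree for a small fixed accuracy is logarithmic. Neither a close entrywise fit nor agreement between graphical lasso and thresholding is therefore enough, without further assumptions, to certify a selected graph.

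Two questions remain open here. The first is whether $r\log^2(2r)$ can be replaced by $r\log(2r)$ in Theorem 7. The second is whether logarithmic degree is necessary for universality when no norm bound is imposed.
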